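# A SHORT PROOF OF THE GRAPHICAL LAW OF LARGE NUMBERS FOR INTEGRABLY BOUNDED SEMICONTINUOUS MAPPINGS

Claude

*Autonomous unpublished manuscript*

# 1 Introduction

The LLN (law of large numbers) of Artstein and Vitale (1975) [1], extended to unbounded sets by Artstein and Hart (1981) [2], describes the sample averages of a random set-valued mapping at one point at a time. To approximate the solutions of a stochastic inclusion one needs convergence of the graphs. Norkin and Wets (2013) [3, Theorem 4.1] proved that the graphs converge almost surely when the mappings are iid, osc (outer semicontinuous), integrably bounded, and have nonempty compact values in $\mathbb R^m$. Their domain is any closed subset of a separable Banach space.

This article derives that theorem, in full, from the LLN for real random variables. No limit theorem for random sets or random functions is used.

The proof in [3], the only one of the full statement known to us, rests on two such theorems. For the outer limit it turns the graphs into epigraphs of support functions, checks that these are iid, applies the epigraphical LLN of Attouch and Wets (1990) [4] in a dense set of directions, and passes back to sets. For the inner limit it invokes [2].

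Related results have a different scope. Shapiro and Xu (2007) [5] work on a compact domain and also rely on a LLN for random sets. Salim (2019) [6] treats monotone operators. Le (2026) [7] allows general perturbations of the measure, but obtains one-sided graphical convergence, on a compact domain, for convex-valued mappings that are jointly osc in the point and the sample.

We build the limit from selections, so that a single separation argument decides the fate of every point $(x,y)$. Consider the means obtained by applying finitely many selection rules at $x$ in rotation. If $y$ lies in the closure of these means, the sample graphs approach $(x,y)$. If not, a half-space separates $y$ from them and yields a neighborhood of $(x,y)$ that the sample graphs eventually avoid. The same neighborhoods identify the limit and show that it is osc.

The individual devices are old. Rotating selections and separating half-spaces come from proofs of the LLN for random sets, cf. [2] and Hiai (1985) [8]. Taking suprema over shrinking balls goes back to Wald (1949) [9] and is used for mappings in [5]. The passage to a countable dense subset of a graph is from [3, Lemma 4.2]. Lexicographic selections appear in Olech (1967) [10], and the closedness of the expectation goes back to Aumann (1965) [11]. The contribution here is their arrangement into one short direct argument.

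Section 2 fixes the notation, Section 3 states the classical results that we use, and Section 4 contains the theorem and its proof.

# 2 Notation and definitions

The terminology follows [3] and [12].

## 2.1 Set-valued mappings

Let $X$ be a separable metric space. Then $X\times\mathbb R^m$ is also separable metric. Hence each of its subsets has a countable dense subset, and each family of open sets has a countable subfamily with the same union.

For a nonempty bounded $A\subset\mathbb R^m$, write $\operatorname{con}A$ for its convex hull and $\sigma_A(d)=\sup_{a\in A}\langle d,a\rangle$ for its support function. For $F:X\rightrightarrows\mathbb R^m$ and $U\subset X$, put
$$
\operatorname{gph}F=\{(x,s)\mid s\in F(x)\},\qquad F(U)=\bigcup_{x\in U}F(x),\qquad \|F\|=\sup_{s\in F(X)}|s|.
$$
The mapping $F$ is *osc* if its graph is closed. Let $\mathcal M$ be the class of osc mappings with nonempty values and $\|F\|<\infty$. Their values are compact.

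**2.1 Definition** (graphical convergence). *For nonempty sets $G^\nu\subset X\times\mathbb R^m$, the closed sets $\operatorname{Liminf}_\nu G^\nu\subset\operatorname{Limsup}_\nu G^\nu$ consist, respectively, of the limits and of the cluster points of sequences $z^\nu\in G^\nu$. We write $F^\nu\xrightarrow{g}F$ if the inner and outer limits of $\operatorname{gph}F^\nu$ both equal $\operatorname{gph}F$.*

## 2.2 Random mappings

Equip $\mathcal M$ with the $\sigma$-algebra generated by the sets $\{F\mid \operatorname{gph}F\cap O\ne\emptyset\}$, where $O\subset X\times\mathbb R^m$ is open. The function $F\mapsto\|F\|$ is measurable: take $O=X\times\{s\mid |s|>c\}$.

Let $(\Xi,\Sigma,P)$ be a probability space. A *random mapping* is a measurable map $S:\Xi\to\mathcal M$, so measurability means that $\operatorname{gph}S$ is a random closed set. Random mappings are iid when their graphs are. We usually suppress $\xi$ and write $S(x)$ for $S(\xi,x)$.

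**2.2 Definition** (Aumann's expectation). *The set $\mathbb E\operatorname{con}S(x)$ consists of the vectors $\mathbb Ef$, where $f:\Xi\to\mathbb R^m$ is integrable and $f\in\operatorname{con}S(x)$ a.s.*

**2.3 Definition** (selection rules). *A* rule at $x$ *is a measurable function $\varphi:\mathcal M\to\mathbb R^m$ such that $\varphi(F)\in F(x)$ for all $F\in\mathcal M$.*

A rule depends only on the mapping it is given. Applied to iid mappings, it therefore produces iid vectors.

# 3 The classical results used

Besides dominated convergence and the separation of a point from a closed convex set in $\mathbb R^m$, we need two textbook theorems. The second serves only to show that Aumann's expectation is a closed set.

**3.1 Theorem** (Kolmogorov's LLN). *If $Y_1,Y_2,\dots$ are iid integrable real random variables, then $\nu^{-1}\sum_{i=1}^\nu Y_i\to\mathbb EY_1$ a.s. The same holds, coordinate by coordinate, in $\mathbb R^m$.*

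**3.2 Theorem** (Dunford–Pettis and Mazur, [13]). *A sequence in $L^1(P;\mathbb R^m)$ dominated by an integrable function has a weakly convergent subsequence. Its weak limit is the $L^1$-limit of convex combinations of terms of the sequence.*

# 4 The graphical LLN: Integrably bounded case

**4.1 Theorem** (a.s. graphical LLN). *Assume*

(a) *$X$ is a separable metric space;*

(b) *$S,S_1,S_2,\dots$ are random osc mappings from $X$ to the nonempty compact subsets of $\mathbb R^m$, in the sense of §2.2;*

(c) *their graphs are iid;*

(d) *$\mathbb E\|S\|<\infty$.*

*Let $S^\nu(x)=\nu^{-1}\sum_{i=1}^\nu S_i(x)$ be the Minkowski average and let $\bar S(x)=\mathbb E\operatorname{con}S(x)$. Then $\bar S$ is osc and $S^\nu\xrightarrow{g}\bar S$ a.s. on $X$.*

This contains [3, Theorem 4.1]. There, $X$ is a closed subset of a separable Banach space and the graphs are iid random closed sets. The values are nonempty and bounded by an integrable function $\kappa$. After redefinition as the constant $\{0\}$ on a null set, those mappings belong to $\mathcal M$, and $\|S\|\le\kappa$ gives (d).

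**Proof.** Three routine facts, none involving the sample, are proved in Lemma 4.2 below.

For $x\in X$, let $M(x)$ be the set of all vectors
$$
y=\frac1r\sum_{j=1}^r\mathbb E\varphi_j(S),\qquad r\ge1,\quad \varphi_1,\dots,\varphi_r\ \text{ rules at }x, \tag{1}
$$
with repetitions allowed, and put $C(x)=\operatorname{cl}M(x)$. Rules exist by Lemma 4.2(b). The set $M(x)$ contains the midpoint of any two of its points: repeat the two lists of rules until they have equal length, and concatenate them. So $C(x)$ is nonempty, closed and convex. Moreover $C(x)\subset\bar S(x)$, because $r^{-1}\sum_j\varphi_j(S)\in\operatorname{con}S(x)$ and $\bar S(x)$ is closed by Lemma 4.2(c).

*Points of $\operatorname{gph}C$ are approached.* Let $y$ be as in (1), and extend the list of rules periodically by $\varphi_{j+r}=\varphi_j$. Each residue class modulo $r$ has density $1/r$, and along it the vectors $\varphi_i(S_i)$ are iid and integrable. Theorem 3.1, applied to each class, gives
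$$
S^\nu(x)\ni\frac1\nu\sum_{i=1}^\nu\varphi_i(S_i)\longrightarrow y\qquad\text{a.s.}
$$
Almost surely, this holds at once for all $(x,y)$ in a countable dense subset of $\operatorname{gph}M$. Since inner limits are closed,
$$
\operatorname{gph}C\subset\operatorname{cl}\operatorname{gph}M\subset\operatorname{Liminf}_\nu\operatorname{gph}S^\nu\qquad\text{a.s.} \tag{2}
$$

*All other points are avoided.* Let $y\notin C(x)$. By separation, there are $d\in\mathbb R^m$ and $c\in\mathbb R$ with $\sigma_{C(x)}(d)<c<\langle d,y\rangle$. Lemma 4.2(b) provides a rule $\varphi$ at $x$ that maximizes $\langle d,\cdot\rangle$. As $\mathbb E\varphi(S)\in C(x)$,
$$
\mathbb E\,\sigma_{S(x)}(d)=\langle d,\mathbb E\varphi(S)\rangle<c .
$$
By Lemma 4.2(a) and dominated convergence, with bound $|d|\,\|S\|$, some open ball $U$ centered at $x$ still satisfies $\mathbb E\,\sigma_{S(U)}(d)<c$. Consequently, using Theorem 3.1 for the limit,
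$$
\sigma_{\bar S(U)}(d)\le\mathbb E\,\sigma_{S(U)}(d)<c,\qquad
\sigma_{S^\nu(U)}(d)\le\frac1\nu\sum_{i=1}^\nu\sigma_{S_i(U)}(d)\longrightarrow\mathbb E\,\sigma_{S(U)}(d)<c\quad\text{a.s.}
$$
Thus the open neighborhood
$$
W=U\times\{s\mid\langle d,s\rangle>c\}
$$
of $(x,y)$, which is not random, misses $\operatorname{gph}\bar S$. Almost surely it misses $\operatorname{gph}S^\nu$ for all large $\nu$, and hence misses their outer limit.

*Conclusion.* The sets $W$ cover the complement of $\operatorname{gph}C$ and miss $\operatorname{gph}\bar S\supset\operatorname{gph}C$. So both graphs equal the complement of $\bigcup W$, and in particular $\bar S$ is osc. Countably many of the sets $W$ have the same union. Together with (2), this gives
$$
\operatorname{Limsup}_\nu\operatorname{gph}S^\nu\subset\operatorname{gph}\bar S=\operatorname{gph}C\subset\operatorname{Liminf}_\nu\operatorname{gph}S^\nu\qquad\text{a.s.}\qquad\square
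$$

The three facts used above are standard. We include their proofs so that every step can be checked here.

**4.2 Lemma** (support functions, rules and expectations). *Fix $x\in X$ and $d\in\mathbb R^m$, and let $U_n$ be the open ball with center $x$ and radius $1/n$.*

(a) *The functions $F\mapsto\sigma_{F(U_n)}(d)$ are measurable on $\mathcal M$ and decrease to $\sigma_{F(x)}(d)$.*

(b) *There is a rule $\varphi$ at $x$ with $\langle d,\varphi(F)\rangle=\sigma_{F(x)}(d)$ for all $F\in\mathcal M$.*

(c) *If $S$ is a random mapping with $\mathbb E\|S\|<\infty$, then $\mathbb E\operatorname{con}S(x)$ is closed.*

**Proof.** (a) We have $\sigma_{F(U_n)}(d)>c$ exactly when $\operatorname{gph}F$ meets the open set $U_n\times\{s\mid\langle d,s\rangle>c\}$. This gives measurability. The sequence is nonincreasing and bounded below by $\sigma_{F(x)}(d)$. Choose $s_n\in F(U_n)$ with $\langle d,s_n\rangle\ge\sigma_{F(U_n)}(d)-1/n$. The bounded sequence $s_n$ has a cluster point, which lies in $F(x)$ because the graph is closed. So the limit is at most $\sigma_{F(x)}(d)$.

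(b) For a nonempty compact set $A$ and a vector $e$, let $A^e$ be the set of maximizers of $\langle e,\cdot\rangle$ on $A$. Then
$$
\sigma_{A^e}(u)=\lim_n\big[\sigma_A(ne+u)-n\sigma_A(e)\big]\qquad\text{for all }u\in\mathbb R^m. \tag{3}
$$
Indeed, the bracket is at least $\sigma_{A^e}(u)$, and it equals $\langle u,a_n\rangle-n(\sigma_A(e)-\langle e,a_n\rangle)$ for some $a_n\in A$. It follows that the bracket is at most $\langle u,a_n\rangle$ and that all cluster points of $a_n$ lie in $A^e$. This proves (3).

Starting from $A=F(x)$, pass to the set of maximizers successively for $e=d,e_1,\dots,e_m$, where $e_1,\dots,e_m$ is the standard basis. One point $\varphi(F)$ remains, and it maximizes $\langle d,\cdot\rangle$ on $F(x)$. For every $u$, the support function at $u$ is measurable in $F$ at the start, by (a), and after each step, by (3). At the end it equals $\langle u,\varphi(F)\rangle$, so $\varphi$ is measurable.

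(c) Let $\mathbb Ef_n\to y$, with $f_n\in\operatorname{con}S(x)$ a.s. Since $|f_n|\le\|S\|$ a.s., Theorem 3.2 gives a subsequence with a weak limit $f$, and then $\mathbb Ef=y$. Convex combinations of the $f_n$ converge to $f$ in $L^1$, hence a.s. along a subsequence. As $\operatorname{con}S(x)$ is convex and compact, $f\in\operatorname{con}S(x)$ a.s. $\square$

**4.3 Remark** (pairwise independence). Independence enters only through Theorem 3.1, which Etemadi (1981) [14] proved for pairwise independent, identically distributed variables. Theorem 4.1 therefore holds, with the same proof, when the graphs in (c) are identically distributed and only pairwise independent.

**4.4 Example** (why the rules are rotated). *Let $m=1$ and $S(\xi,x)\equiv\{0,1\}$. A single rule reaches only $0$ or $1$, whereas $\bar S(x)=[0,1]$.*

**Detail.** Here $\varphi(S)$ is a constant, equal to $0$ or $1$. Choosing the value $1$ in $k$ of every $r$ turns reaches $k/r$. So $M(x)=\mathbb Q\cap[0,1]$, and its closure is $\bar S(x)$. $\square$

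# References

[1] Artstein Z., Vitale R.A., A strong law of large numbers for random compact sets, Ann. Probab., 3 (1975), 879–882.

[2] Artstein Z., Hart S., Law of large numbers for random sets and allocation processes, Math. Oper. Res., 6 (1981), 485–492.

[3] Norkin V.I., Wets R.J-B, On a strong graphical law of large numbers for random semicontinuous mappings, Vestnik S.-Petersburg Univ., Ser. 10, 2013, no. 3, 102–111.

[4] Attouch H., Wets R.J-B, Epigraphical processes: Law of large numbers for random lsc functions, Séminaire d'Analyse Convexe, Montpellier, 1990, 13.1–13.29.

[5] Shapiro A., Xu H., Uniform laws of large numbers for set-valued mappings and subdifferentials of random functions, J. Math. Anal. Appl., 325 (2007), 1390–1399.

[6] Salim A., A strong law of large numbers for random monotone operators, arXiv:1910.04405 (2019).

[7] Le T., Graphical stability of set-valued integrals under measure perturbations, arXiv:2607.19035 (2026).

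[8] Hiai F., Convergence of conditional expectations and strong laws of large numbers for multivalued random variables, Trans. Amer. Math. Soc., 291 (1985), 613–627.

[9] Wald A., Note on the consistency of the maximum likelihood estimate, Ann. Math. Statist., 20 (1949), 595–601.

[10] Olech C., Lexicographical order, range of integrals and "bang-bang" principle. In "Mathematical Theory of Control", Academic Press, 1967, 35–45.

[11] Aumann R.J., Integrals of set-valued functions, J. Math. Anal. Appl., 12 (1965), 1–12.

[12] Rockafellar R.T., Wets R.J-B, Variational Analysis. Springer, 1998.

[13] Dunford N., Schwartz J.T., Linear Operators, Part I. Interscience, 1958.

[14] Etemadi N., An elementary proof of the strong law of large numbers, Z. Wahrsch. Verw. Gebiete, 55 (1981), 119–122.

**Summary.** We give a short proof of the strong graphical law of large numbers of Norkin and Wets. It covers iid, integrably bounded, outer semicontinuous mappings from a separable metric space to the nonempty compact subsets of $\mathbb R^m$. Almost surely, the graphs of the sample averages converge to the graph of the expectation of the convexified mapping. Each point is either approached by means of selection rules used in rotation, or separated from the sample graphs by the product of a ball and a half-space. The only law of large numbers used is the one for real random variables.

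**Keywords:** random set-valued mappings, strong law of large numbers, graphical convergence, measurable selections.
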